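# WHEN IS FIXED-POSTERIOR PREDICTIVE SAMPLING SAFER THAN PLUG-IN SAMPLING? AN EXACT COMPARISON UNDER THE MULTIVARIATE REGRESSION MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moura, Klein, Coelho and Sinha introduced Fixed-Posterior Predictive Sampling (FPPS) and found by simulation that it discloses less than Plug-in Sampling. We ask whether this holds against every test between two candidate confidential datasets. Suppose there are $n$ records, $p$ regressors, $m$ responses and $M$ released datasets, and that the prior is $|\Sigma|^{-\alpha/2}$. Under a mild size condition, which is not needed for $m=1$, the answer is yes if and only if $\alpha\le m+1-Mp$. The usual priors therefore fail, although the excess power is exponentially small. We find the least inflation of the posterior covariance that restores the ordering. We also show that rejecting a rare posterior draw restores it in every dimension. The resulting release can be simulated exactly from $2M$ plug-in datasets, whereas no number of plug-in datasets can simulate even one ordinary posterior predictive dataset.

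**AMS Subject Classification:** 62B15, 62H10, 62J05, 60E15.

## 1. INTRODUCTION

An agency that releases synthetic data [17] may sample them from the fitted model, which is Plug-in Sampling. It may instead draw the parameters from a posterior distribution before generating each dataset, which is Posterior Predictive Sampling (PPS). Moura, Klein, Coelho and Sinha [13] proposed FPPS, in which one posterior draw serves all the released datasets, and derived exact inference for it under the multivariate linear regression model. On three Monte Carlo measures of disclosure risk, FPPS did better than Plug-in Sampling. Those measures concern one intruder, who averages the synthetic copies of a record. Since FPPS has an additional random step, one might expect it to be safer against all intruders.

Later work has studied such mechanisms one at a time. Miura et al. [12] bound the Rényi differential privacy of Gaussian Plug-in Sampling. Jørgensen et al. [8] derive an intruder's posterior for a normal-inverse-Wishart synthesizer and examine it by simulation. The effect of the release size is studied in [15] and [19]. The standard way to rank two mechanisms is by the power of all tests between two datasets, following Blackwell [1]; see Dong, Roth and Su [3] and Kaissis et al. [9]. We know of no such ranking of posterior predictive and plug-in releases.

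This paper has two aims. The first is to determine when FPPS is the safer method in this ranking. The second is to decide whether its output can be produced from a plug-in release without access to the confidential data. Both problems amount to comparing a matrix $t$ family with a matrix normal family when location and scale vary together. Earlier results of this kind treat location families [11] or two normal linear models [6]. The matrix $t$ and normal laws are compared in Wasserstein distance in [4], which does not order their information.

The original data are an $m\times n$ matrix $Y$ of sensitive responses and a public $p\times n$ matrix $X=(x_1,\dots,x_n)$ of rank $p\geq1$. Put
$$\nu=n-p,\qquad \kappa=n+\alpha-p-m-1,$$
$$\hat B=(XX')^{-1}XY',\qquad S=\nu^{-1}(Y-\hat B'X)(Y-\hat B'X)'.$$
We assume throughout that $\nu\ge m$, that $S$ is positive definite, and that $\kappa\ge m+2$. For integer $\alpha$, the last condition is the one imposed in [13]. All comparisons are conditional on $Y$, so the regression model need not be true.

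The release $\mathrm{Plug}_L$ consists of $L$ independent datasets with independent records $N_m(\hat B'x_i,S)$. For $\tau>0$, the release $\mathrm{FPPS}_M(\tau)$ starts from a single draw
$$\tilde\Sigma^{-1}\sim W_m\big((\nu S)^{-1},\kappa\big),\qquad \tilde B\mid\tilde\Sigma\sim N_{pm}\big(\hat B,\ \tau\,\tilde\Sigma\otimes(XX')^{-1}\big).\tag{1.1}$$
Given this draw, it consists of $M$ independent datasets with independent records $N_m(\tilde B'x_i,\tilde\Sigma)$. The method of [13] is $\mathrm{FPPS}_M=\mathrm{FPPS}_M(1)$.

For a method $\mathcal A$ and a pair of datasets $(Y_0,Y_1)$, let $\beta_{\mathcal A}(\gamma)$ be the greatest power of a level $\gamma$ test of $Y_0$ against $Y_1$ based on the release. We call $\mathcal A$ *at least as safe as* $\mathcal A'$ *at this pair* if $\beta_{\mathcal A}\le\beta_{\mathcal A'}$ on $[0,1]$. When no pair is named, we mean every pair. In that case every $(\epsilon,\delta)$, Rényi or $f$-differential privacy bound for $\mathcal A'$ also holds for $\mathcal A$ [3].

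Section 2 states the results, Section 3 evaluates them for the survey example of [13], and Section 4 concludes. The proofs are in Appendix A, and the main inequality behind them is established in Appendix B.

## 2. COMPARISON FOR SINGLE AND MULTIPLE IMPUTATION

### 2.1. AN EXACT THRESHOLD

The *rank* $r$ of a pair $(Y_0,Y_1)$ is the dimension of the space spanned by the rows of $\hat B_1-\hat B_0$ and $S_1-S_0$. Always $r\le m$. If $Y_1-Y_0$ has rank one, as when the datasets differ in one record or in one variable, then $r\le2$. Pairs with $r=0$ give identically distributed releases and are ignored. Define
$$\tau^*=\frac{Mn+\alpha-m-1}{M(n-p)}.$$

**Theorem 2.1.**

1. *If $\tau<\tau^*$, then $\mathrm{FPPS}_M(\tau)$ fails to be at least as safe as $\mathrm{Plug}_M$ at some pair of rank one. If $\tau=1$, $\alpha\ge m+1$ and no $x_i$ is zero, the two datasets can be chosen to differ in a single entry.*
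2. *If $\tau\ge\tau^*$, then $\mathrm{FPPS}_M(\tau)$ is at least as safe as $\mathrm{Plug}_M$ at every pair of rank one. The same holds at every pair of rank $r\ge2$, provided $\alpha\le n$ and $Mn\ge12r^2\log r$.*
3. *If $\tau\ge(Mn+\alpha)/\{M(n-p)\}$, then $\mathrm{FPPS}_M(\tau)$ is at least as safe as $\mathrm{Plug}_M$, with no further condition.*

*Proof.* Given in Appendix A.3. ∎

**Corollary 2.2.** *Suppose that $m=1$, or that $\alpha\le n$ and $Mn\ge12m^2\log m$. Then $\mathrm{FPPS}_M(\tau)$ is at least as safe as $\mathrm{Plug}_M$ if and only if $\tau\ge\tau^*$. For the method of [13], this condition is*
$$\alpha\le m+1-Mp.$$

The choices $\alpha=m+1$ (the independence Jeffreys prior) and $\alpha=2m+2$ (used in [13]) thus fail at every sample size. For the former, the required inflation is $n/(n-p)$, whatever $M$ is. Without inflation, one additional plug-in dataset is typically needed to restore the ordering.

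**Theorem 2.3.** *Suppose that $\alpha>m+1-Mp$ and $(M+1)n\ge(M^2+M+1)p+M\alpha$. Then $\mathrm{FPPS}_M$ is at least as safe as $\mathrm{Plug}_L$ if and only if $L\ge M+1$.*

*Proof.* Given in Appendix A.3. ∎

**Remark 2.1.** PPS consists of $M$ independent copies of $\mathrm{FPPS}_1$. The ordering is preserved by independent repetition [3], and so is the obstruction in Appendix A.3, because suprema of likelihood ratios multiply. Theorem 2.1 therefore also compares $M$ PPS datasets with $\mathrm{Plug}_M$, after putting $M=1$ in its thresholds and size condition.

### 2.2. A TRUNCATED PROCEDURE

Let $\mathrm{TFPPS}_M$ be $\mathrm{FPPS}_M$ with one change: $\tilde\Sigma$ is redrawn until
$$(M+1)\tilde\Sigma\succeq S$$
in the positive semidefinite order. The rejection probability does not depend on the data. It equals
$$\varepsilon_M=\Pr\{\lambda_{\max}(W_m(I,\kappa))>(M+1)\nu\}.$$

**Theorem 2.4.** *$\mathrm{TFPPS}_M$ is at least as safe as $\mathrm{Plug}_M$. Moreover, at every pair and every level,*
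$$\beta_{\mathrm{FPPS}_M}(\gamma)\le\beta_{\mathrm{Plug}_M}(\gamma)+\varepsilon_M.$$

*Proof.* Given in Appendix A.4. ∎

For integer $\kappa$, the Gaussian singular value bound of [2] gives
$$\varepsilon_M\le\exp\Big\{-\tfrac12\big(\sqrt{(M+1)\nu}-\sqrt\kappa-\sqrt m\big)_+^2\Big\}.$$
This is exponentially small in $n$ when the other quantities are fixed.

An intruder may also have more than two candidates in mind. Say that $\mathcal A$ *can be simulated from* $\mathcal A'$ if one randomized map, not depending on $Y$, turns the release of $\mathcal A'$ into a release with the law of $\mathcal A$ for every $Y$. Then no intruder, with any prior or loss function, does better under $\mathcal A$. For this stronger comparison the truncation is decisive.

**Theorem 2.5.**

1. *For no $L$, $M$, $\tau$ and $\alpha$ can $\mathrm{FPPS}_M(\tau)$ be simulated from $\mathrm{Plug}_L$.*
2. *$\mathrm{TFPPS}_M$ can always be simulated from $\mathrm{Plug}_{2M}$.*

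*Proof.* Given in Appendix A.5. ∎

**Remark 2.2.** Both modifications preserve exact inference under the regression model. Given $\tilde\Sigma$, the pooled coefficient estimator is $N_{pm}(B,\{(\tau+1/M)\tilde\Sigma+\Sigma\}\otimes(XX')^{-1})$ and is independent of the residuals. Hence the law of the pivot in [13, Theorem 2.2] needs only one change in each case. Under inflation, $(M+1)/M$ becomes $\tau+1/M$. Under truncation, the Wishart matrix $A_1$ of that theorem is conditioned on $A_1\preceq(M+1)\nu I$.

## 3. THE CURRENT POPULATION SURVEY EXAMPLE

The application in [13] has $n=141$, $p=24$, $m=3$ and $\alpha=8$, so $\nu=117$ and $\kappa=121$. The hypotheses of Corollary 2.2 and Theorem 2.3 hold for $M=1,2,5$, and Table 1 requires no simulation.

**Table 1.** Comparison of FPPS with Plug-in Sampling for the design of [13].

| $M$ | Least $L$ in Theorem 2.3 | $\tau^*$ | Variance ratio at $\tau^*$ | Upper bound on $\varepsilon_M$ |
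|---|---|---|---|---|
| 1 | 2 | 1.239 | 1.080 | $1.9\times10^{-5}$ |
| 2 | 3 | 1.222 | 1.089 | $1.1\times10^{-19}$ |
| 5 | 6 | 1.212 | 1.096 | $3.5\times10^{-76}$ |

The variance ratio is that of the coefficient estimator, $(1+\tau^*+1/M)/(2+1/M)$.

For the last column, note that the leading eigenvector of $W_3(I,\kappa)$ is uniform and independent of the eigenvalues. Its first coordinate exceeds $0.99$ in modulus with probability $0.01$. Looking at the first diagonal entry gives $\varepsilon_M\le100\Pr(\chi^2_\kappa>x)$, where $x=0.99^2(M+1)\nu$. We then used $\Pr(\chi^2_\kappa>x)\le(x/\kappa)^{\kappa/2}e^{-(x-\kappa)/2}$.

Inflation therefore costs 8 to 10 percent in variance, while truncation gives the same guarantee and almost never changes the release.

## 4. CONCLUDING REMARKS

Under the usual priors, the posterior draw does not make FPPS uniformly safer than Plug-in Sampling. The empirical conclusion of [13] nevertheless extends to every test between two datasets, up to the error $\varepsilon_M$, and a check of one eigenvalue removes that error.

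Two points are not settled here. When the size condition of Corollary 2.2 fails, Theorem 2.1 leaves open an interval of values of $\tau$ of length $(m+1)/\{M(n-p)\}$. We also do not know whether $2M$ can be reduced in Theorem 2.5.

## APPENDIX A. Proofs of Theorems 2.1 and 2.3–2.5

### A.1. Canonical form

To compare $M$ posterior predictive datasets with $L$ plug-in datasets, put
$$T=Mn,\qquad K=T+\kappa,\qquad c=L(\tau+1/M),\qquad a=c\nu.$$
When $L=M$,
$$a-K=M\nu(\tau-\tau^*).\tag{A.1}$$

We write $\langle A,C\rangle=\operatorname{tr}A'C$, and $G$ denotes a matrix of independent standard normal entries. A random symmetric matrix is *invariant* if orthogonal conjugation preserves its law. Such a law is determined by the law of the eigenvalues. Hence, for independent invariant positive semidefinite $A$ and $C$,
$$A^{1/2}CA^{1/2}\overset d=C^{1/2}AC^{1/2}.\tag{A.2}$$

Stack the synthetic records as rows. Rotate them, by a matrix depending only on the design, so that the mean lies in the first $p$ rows. Then $\mathrm{Plug}_L$ becomes
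$$Z=\mu+GS^{1/2}\qquad(Ln\text{ rows}),\tag{A.3}$$
where $\mu$ consists of $\sqrt L(XX')^{1/2}\hat B$ followed by zero rows.

For FPPS, given $\tilde\Sigma$, the rotated rows are independent and normal. The first $p$ have mean $\sqrt M(XX')^{1/2}\hat B$ and covariance $(M\tau+1)\tilde\Sigma$. The others have mean zero and covariance $\tilde\Sigma$. Multiplying the former by $\sqrt{L/M}$ and the latter by $\sqrt c$ gives
$$Z=\mu+NS^{1/2},\qquad N=G\Lambda^{-1/2}\qquad(T\text{ rows}).\tag{A.4}$$
Here $\Lambda=S^{1/2}(c\tilde\Sigma)^{-1}S^{1/2}$ is independent of $G$, and $a\Lambda\sim W_m(I,\kappa)$. Integrating out $\Lambda$, the density of $Z$ is a constant times
$$|S|^{-T/2}\,\big|I+a^{-1}S^{-1}(Z-\mu)'(Z-\mu)\big|^{-K/2}.\tag{A.5}$$

For $\mathrm{TFPPS}_M$ with $L\ge M$, (A.4) holds with a different invariant law of $\Lambda$. This law is free of the data and satisfies $\Lambda\preceq I$.

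All these transformations are invertible and do not involve $Y$. To prove safety when $L\ge M$, we may discard all but the first $T$ rows of (A.3).

### A.2. Reduction to scores

Write $\eta\le_{cx}\xi$ if $Ef(\eta)\le Ef(\xi)$ for all convex Lipschitz $f$. The next lemma is a version of a known link between scores and power functions [7, 10, 11, 18].

**Lemma A.1.** *Let $p_0\neq p_1$ be normal densities, and let $p_t\propto p_0^{1-t}p_1^t$. Let $q_t$ be positive densities, continuously differentiable in $t\in[0,1]$. Let $\xi_t=\partial_t\log p_t$ under $p_t$, and $\eta_t=\partial_t\log q_t$ under $q_t$. If $\eta_t\le_{cx}\xi_t$ for all $t$, then no test of $q_0$ against $q_1$ is more powerful than the best test of $p_0$ against $p_1$ of the same size.*

*Proof.* Let $\phi$ be a test and $b(t)=\int\phi q_t$. Sizes 0 and 1 are trivial. Otherwise put $\ell=\log(p_1/p_0)$, and choose $k$ so that $g(t)=\int_{\ell>k}p_t$ satisfies $g(0)=b(0)$. With $z_t=k-\int\ell p_t$,
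$$g'=z_tg+E(\xi_t-z_t)_+.$$
Since $E|\eta_t|\le E|\xi_t|$ is bounded, Fubini's theorem shows that $b$ is absolutely continuous. Almost everywhere,
$$b'=E\phi\eta_t\le z_tb+E(\eta_t-z_t)_+.$$
Thus $(b-g)'\le z_t(b-g)$, and so $b(1)\le g(1)$. ∎

For (A.3) with $T$ rows, $p_t$ is again of the form (A.3), with $S_t^{-1}$ and $\mu_tS_t^{-1}$ affine in $t$. Let $q_t$ be the density of (A.4) at the same $(\mu_t,S_t)$. Fix $t$ and put
$$H=\dot\mu_tS_t^{-1/2},\qquad D=\tfrac12S_t^{-1/2}\dot S_tS_t^{-1/2}.$$
By invariance of $\Lambda$, the matrix $S_{t+h}^{1/2}$ in (A.4) may be replaced by
$$(S_t^{-1/2}S_{t+h}S_t^{-1/2})^{1/2}S_t^{1/2}=(I+hD+o(h))S_t^{1/2}.$$
The log-density of $N$ has gradient $-N\bar\Lambda$, where $\bar\Lambda=E(\Lambda\mid N)$. The matrix $\bar\Lambda$ is an orthogonally equivariant function of $U=N'N$, so it commutes with $U$. With $V=U\bar\Lambda$, the scores are
$$\xi=\langle H,G\rangle+\operatorname{tr}D(G'G-TI),\qquad \eta=\langle H,N\bar\Lambda\rangle+\operatorname{tr}D(V-TI).$$

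Fix a convex Lipschitz $f$, and let $\Gamma$ be a Haar orthogonal $T\times T$ matrix. Define
$$\Phi(A,V)=E_\Gamma f\big(\langle H,\Gamma A\rangle+\operatorname{tr}D(V-TI)\big),$$
where $A$ is padded with zero rows if it has fewer than $T$. The function $\Phi$ is jointly convex, and
$$A_1'A_1\preceq A_2'A_2\quad\Longrightarrow\quad\Phi(A_1,V)\le\Phi(A_2,V).\tag{A.6}$$
Indeed, in this case $A_1=CA_2$ for a $T\times T$ contraction $C$, and every contraction is a convex combination of orthogonal matrices.

Left rotations preserve the laws of $G$ and $N$. Therefore
$$Ef(\xi)=E\Phi(W^{1/2},W),\qquad Ef(\eta)=E\Phi(\bar\Lambda U^{1/2},V),\qquad W\sim W_m(I,T).\tag{A.7}$$

The main step is the following inequality, proved in Appendix B. In it, $\Phi$ is formed from any $T\times r$ matrix $H$ and any symmetric $r\times r$ matrix $D$.

**Proposition A.2.** *Let $1\le r\le m$. Let $V/K$ have the $r\times r$ matrix beta law with parameters $(T/2,\kappa/2)$, and let $W\sim W_r(I,T)$. Then*
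$$E\,\Phi\Big(\big\{\tfrac Ka(V-V^2/K)\big\}^{1/2},V\Big)\le E\,\Phi(W^{1/2},W)\tag{A.8}$$
*in each of the following cases:*

- *(a) $a\ge K+r+1$;*
- *(b) $a\ge K$, $r\ge2$, $r+2\le\kappa\le2T$ and $T\ge12r^2\log r$;*
- *(c) $a\ge K$ and $r=1$.*

### A.3. Proof of Theorems 2.1 and 2.3

*Sufficiency.* Take a pair of rank $r$. Maps $Z\mapsto(Z-\mu_0)C$, with $C$ invertible, preserve both families. We may therefore assume that $\mu_0=0$, $S_0=I$, and that the rows of $\mu_1$ and $S_1-I$ are supported on the first $r$ coordinates. The same is then true of $\mu_t$, $S_t-I$, $H$ and $D$.

For FPPS, $\Lambda\mid N\sim W_m((aI+U)^{-1},K)$. Hence
$$\bar\Lambda=K(aI+U)^{-1},\qquad V=KU(aI+U)^{-1},\qquad U\bar\Lambda^2=\tfrac Ka(V-V^2/K).$$
By (A.5), $V/K$ is matrix beta with parameters $(T/2,\kappa/2)$. So is its leading $r\times r$ block $V_{11}/K$ [5, Chapter 5].

Only the first $r$ columns of $\bar\Lambda U^{1/2}$ enter (A.7). Since $(V^2)_{11}\succeq V_{11}^2$, their Gram matrix is at most $(K/a)(V_{11}-V_{11}^2/K)$. By (A.6), (A.8) and Lemma A.1, FPPS is at least as safe as $\mathrm{Plug}_L$ at this pair whenever $L\geq M$ and one of (a)–(c) holds.

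By (A.1), cases (b) and (c) give part 2 of Theorem 2.1, because $\alpha\le n$ implies $\kappa\le2T$. Case (a) gives part 3. For $\tau=1$ and $L=M+1$, the inequality $a\ge K+m+1$ is exactly the second hypothesis of Theorem 2.3. Increasing $L$ only increases $a$.

*Necessity.* Let $\Pi=X'(XX')^{-1}X$. Choose $v\in\mathbb R^n$ with $|(I-\Pi)v|=1$, and put $h=|\Pi v|^2$. Every $h\ge0$ is possible.

Since $\nu\ge m$, there is a $Y_0$ with $Y_0X'=0$, $Y_0Y_0'=\nu I$ and first row $\sqrt\nu\,v'(I-\Pi)$. Obtain $Y_1$ by subtracting $\tfrac12\sqrt\nu\,v'$ from that row. Then
$$\mu_0=0,\qquad S_0=I,\qquad S_1=\operatorname{diag}(\tfrac14,1,\dots,1).$$
Only the first column of $\mu_1$ can be nonzero, and its squared length is $L\nu h/4$. The pair has rank one. Put $w=4L\nu h/9$.

The plug-in likelihood ratio, computed from all $Ln$ rows, is largest at $Z=\tfrac43\mu_1$. Thus
$$\log\sup\frac{p_1}{p_0}=Ln\log2+\frac{3w}8.\tag{A.9}$$
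At the corresponding point, (A.5) and the inequality $\log x\ge1-1/x$ give
$$\log\frac{q_1}{q_0}=Mn\log2+\frac K2\log\frac{a+w}{a+w/4}\ \ge\ Mn\log2+\frac{3w}8\cdot\frac K{a+w}.\tag{A.10}$$

Suppose that (A.10) exceeds (A.9), and let $\lambda=\sup p_1/p_0$. The FPPS test with rejection region $\{q_1>\lambda q_0\}$ has some size $\gamma>0$ and power greater than $\lambda\gamma$. Every plug-in test of level $\gamma$ has power at most $\lambda\gamma$, so the ordering fails.

If $L<M$, this happens for $h=0$. If $L=M$, it happens whenever $0<w<K-a$, which by (A.1) can be arranged for every $\tau<\tau^*$. The first hypothesis of Theorem 2.3 says that $1<\tau^*$.

Finally, let $L=M$, $\tau=1$ and $\alpha\ge m+1$, so that $K-a\ge Mp$. If no $x_i$ is zero, some diagonal entry $\Pi_{ii}$ lies in $(0,p/n]$. Taking $v$ proportional to the $i$th coordinate vector gives $0<h\le p/\nu$. Hence $0<w<Mp$, and $Y_1-Y_0$ has a single nonzero entry. ∎

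### A.4. Proof of Theorem 2.4

Take $L=M$, so that $\Lambda\preceq I$, and put $W=U^{1/2}\Lambda U^{1/2}$. This matrix is invariant and has the same eigenvalues as $\Lambda^{1/2}U\Lambda^{1/2}=G'G$. Hence $W\sim W_m(I,T)$. Moreover,
$$E(W\mid U)=V,\qquad E(\Lambda U^{1/2}\mid U)=\bar\Lambda U^{1/2},\qquad U^{1/2}\Lambda^2U^{1/2}\preceq W.$$
Jensen's inequality and (A.6) give
$$E\Phi(\bar\Lambda U^{1/2},V)\le E\Phi(\Lambda U^{1/2},W)\le E\Phi(W^{1/2},W).$$
The first assertion follows from (A.7) and Lemma A.1.

Under every $Y$, the release $\mathrm{FPPS}_M$ is a mixture in which $\mathrm{TFPPS}_M$ has weight $1-\varepsilon_M$. A level $\gamma$ test therefore has power at most
$$(1-\varepsilon_M)\,\beta_{\mathrm{Plug}_M}\big(\min\{1,\gamma/(1-\varepsilon_M)\}\big)+\varepsilon_M.$$
Since $\beta_{\mathrm{Plug}_M}$ is nonnegative, nondecreasing and concave, this is at most $\beta_{\mathrm{Plug}_M}(\gamma)+\varepsilon_M$. ∎

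### A.5. Proof of Theorem 2.5

*Part 1.* The obstruction is of the kind known for location families [11]. Consider datasets with $S=I$ for which $\mu_{11}=\theta\in\mathbb R$ and all other entries of $\mu$ are zero. If a simulation existed, the FPPS release would satisfy
$$\Pr\nolimits_\theta(Z_{11}\le0)=\int\psi(z)\,(2\pi)^{-1/2}e^{-(z-\theta)^2/2}\,dz$$
for some $0\le\psi\le1$. The right side extends to an entire function of $\theta$.

On the other hand, $(\Lambda^{-1})_{11}\sim a/\chi^2_{\kappa-m+1}$. The derivative of the left side is therefore a nonzero multiple of $(1+\theta^2/a)^{-(\kappa-m+2)/2}$. Its continuation to the disc $|\theta|<\sqrt a$ is unbounded near $i\sqrt a$, which is a contradiction.

*Part 2.* As in [6], we make noise from residuals. For $L=2M$, split (A.3) into independent blocks $Z_1=\mu+G_1S^{1/2}$ and $Z_2=G_2S^{1/2}$, each with $T$ rows. Independently draw $R=\Lambda^{-1}-I\succeq0$ and a Haar matrix $\Gamma$. Output
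$$Z_1+\Gamma R^{1/2}(Z_2'Z_2)^{1/2},$$
padding with zero rows as before.

Put $W=G_2'G_2$. Then $(Z_2'Z_2)^{1/2}=OW^{1/2}S^{1/2}$ for an orthogonal matrix $O$ determined by $G_2$ and $S$. By invariance of $R$ and (A.2), the Gram matrix of the added term has the law of $S^{1/2}R^{1/2}WR^{1/2}S^{1/2}$. Its law is also unchanged by left rotations, so the added term is distributed as $G_2R^{1/2}S^{1/2}$. It is independent of $Z_1$, and $I+R=\Lambda^{-1}$. The output therefore has the law (A.4). ∎

## APPENDIX B. Details on Proposition A.2

### B.1. Cases (a) and (b)

By Jensen's inequality and (A.6), it suffices to construct a random $r\times r$ matrix $A$, jointly with $V$, such that
$$A'A\sim W_r(I,T),\qquad E(A'A\mid V)=V,\qquad E(A\mid V)'E(A\mid V)\succeq\tfrac Ka(V-V^2/K).\tag{B.1}$$

Let $J_1,J_2,\dots$ be independent $W_r(I/K,K)$ matrices, independent of $V$. Put
$$A_0=V^{1/2},\qquad A_k=J_k^{1/2}A_{k-1},\qquad V_k=A_k'A_k.$$
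Then $(V_k)$ is a martingale, and it is a Markov chain with kernel $\pi(v,\cdot)=W_r(v/K,K)$.

Let $\lambda$ be the law of $V$, and let $\omega$ be the law $W_r(I,T)$. The Wishart–beta decomposition [14, Theorem 3.3.1] gives $J_1^{1/2}VJ_1^{1/2}\sim\omega$. By (A.2),
$$\lambda\pi=\omega.$$

By invariance, $EJ_1^{1/2}=\zeta I$ for a scalar $\zeta\le1$. A uniformly chosen eigenvalue of $J_1$ has mean $1$ and second moment $1+(r+1)/K$. Hölder's inequality gives $1\le\zeta^{2/3}\{1+(r+1)/K\}^{1/3}$. Therefore
$$\zeta^2\ge\frac K{K+r+1},\qquad 1-\zeta\le\frac{r+1}{2K}.\tag{B.2}$$

In case (a), $A=A_1$ satisfies (B.1).

In case (b), one step of the chain shrinks the conditional mean too much when $V$ has a small eigenvalue. We leave such matrices where they are, and move on the mass that would otherwise have taken their place. The idea comes from the filling scheme for Markov chains; see [16]. Let
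$$\mathcal B=\{v:\ 0\prec v\prec KI,\ \lambda_{\min}(v)<2(r+1)\},\qquad \theta=\frac{d\lambda}{d\omega}\,1_{\mathcal B}.$$
Lemma B.1 below shows that $\theta\le1/4$.

Define a stopping time $\sigma$ as follows. If $V\in\mathcal B$, set $\sigma=0$. Otherwise take one step. After each step $k\ge1$, continue with probability $\theta(V_k)$ and stop with the remaining probability. Thus $\Pr(\sigma\ge k\mid V)\le4^{-(k-1)}$. We verify (B.1) for $A=A_\sigma$.

*The law of $V_\sigma$.* Let $\lambda_g$ be the restriction of $\lambda$ to $\mathcal B^c$, so that $\lambda=\lambda_g+\theta\omega$. The finite measure $\chi=\sum_{k\ge1}\Pr(V_k\in\cdot\,,\ \sigma\ge k)$ solves
$$\chi=\lambda_g\pi+(\theta\chi)\pi.$$
So does $\omega$, because $\lambda\pi=\omega$. The right side is a contraction in total variation norm, and hence $\chi=\omega$. The law of $V_\sigma$ is therefore $\theta\omega+(1-\theta)\chi=\omega$.

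*The conditional second moment.* We have $E(V_{\sigma\wedge k}\mid V)=V$, and $V_k\prec KI$ on $\{\sigma>k\}$. Letting $k\to\infty$ gives $E(V_\sigma\mid V)=V$.

*The conditional mean.* For $V\in\mathcal B$, we have $A_\sigma=V^{1/2}$, which suffices. For $V\notin\mathcal B$, telescoping gives
$$E(A_\sigma\mid V)=V^{1/2}-(1-\zeta)\sum_{k\ge1}E\big(1_{\{\sigma\ge k\}}A_{k-1}\mid V\big).$$
For any vector $x$, the Cauchy–Schwarz inequality yields
$$E\big(1_{\{\sigma\ge k\}}|A_{k-1}x|\ \big|\ V\big)\le2^{-(k-1)}(x'Vx)^{1/2},$$
which also justifies the summation. By (B.2),
$$|E(A_\sigma\mid V)x|^2\ge\Big(1-\frac{r+1}K\Big)^2x'Vx\ge\Big(1-\frac{2(r+1)}K\Big)x'Vx\ge x'(V-V^2/K)x.$$
The last step uses $V\succeq2(r+1)I$. Since $a\ge K$, (B.1) follows. ∎

### B.2. The density bound

**Lemma B.1.** *If $r\ge2$, $r+2\le\kappa\le2T$ and $T\ge12r^2\log r$, then $d\lambda/d\omega\le1/4$ on $\mathcal B$.*

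*Proof.* Put $u=\kappa-r-1$, $q=u/2$ and $k=K/2$. For $0\le j<r$, put
$$x_j=k-j/2,\qquad c_j=(r+1-j)/2,\qquad y_j=q+c_j.$$
At a matrix with eigenvalues $s_1,\dots,s_r\in(0,K)$, the beta and Wishart densities give
$$\frac{d\lambda}{d\omega}=k^{-rT/2}\prod_j\frac{\Gamma(x_j)}{\Gamma(y_j)}\prod_i\varphi(s_i),\qquad\varphi(s)=(1-s/K)^qe^{s/2}.$$
The function $\varphi$ increases up to $s^*=T+r+1$, where it attains its maximum $\varphi^*=(q/k)^qe^{k-q}$.

We first bound the global maximum $\rho^*$ of the ratio. The remainder in Stirling's formula is decreasing, and $x_j-y_j=T/2$. Hence
$$k^{-T/2}\varphi^*\frac{\Gamma(x_j)}{\Gamma(y_j)}\le\Big(\frac kq\Big)^{c_j-1/2}\Big(\frac{x_j}k\Big)^{x_j-1/2}\Big(\frac q{y_j}\Big)^{y_j-1/2}e^{j/2+c_j}.$$
Use $\log(x/y)\ge2(x-y)/(x+y)$, valid for $x\ge y>0$. The logarithm of the right side is then at most
$$\Big(c_j-\frac12\Big)\log\frac kq+\frac{(j/2)(j/2+1)}{k+x_j}-\frac{c_j(c_j-1)}{q+y_j}.$$
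As $j$ varies, the two fractions have the same numerators in reverse order. Every denominator of the first is at least $\kappa$, and every denominator of the second is at most $\kappa$. Summing over $j$,
$$\log\rho^*\le R\log(K/u),\qquad R=r(r+1)/4.$$

On $\mathcal B$, one eigenvalue is below $2(r+1)=s^*-\Delta$, where $\Delta=T-r-1$. By Jensen's inequality,
$$\log\frac{\varphi^*}{\varphi(s^*-\Delta)}=\frac12\int_0^\Delta\frac{t\,dt}{u+t}\ge\frac{\Delta^2}{4u+8\Delta/3}.$$

Since $T$ is an integer, the hypotheses give $T\ge34$, $(r+1)/T\le0.09$, $R/T\le0.0451$ and $(\log4)/T\le0.041$. With $x=u/T\in[1/T,2]$, it is thus enough to check that
$$\frac RT\log\Big(1+\frac{1.09}x\Big)+0.041\le\frac{0.828}{4x+2.43}.$$
Both sides decrease in $x$, and the following bounds cover its range.

| Range of $x$ | Left side at most | Right side at least |
|---|---|---|
| $[1,2]$ | 0.075 | 0.079 |
| $[0.2,1]$ | 0.126 | 0.128 |
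| $[1/T,0.2]$ | 0.229 | 0.256 |

For the last row, note that $T^{-1}\log(1+1.09T)$ decreases in $T$, and that $1+1.09T\le r^6$ at $T=12r^2\log r$. Hence $(R/T)\log(1+1.09T)\le(r+1)/(8r)\le0.1875$. ∎

### B.3. Case (c)

Here we use Gaussian interpolation and integration by parts, as in Stein's method. By (A.6) we may take $a=K$. Let $N\in\mathbb R^T$ have density proportional to $(1+|N|^2/K)^{-K/2}$, and put
$$b=\frac{|N|^2}{K+|N|^2},\qquad y=(1-b)N,\qquad V=Kb=\langle N,y\rangle.$$
Then $b\sim\mathrm{Beta}(T/2,\kappa/2)$, $|y|^2=V-V^2/K$, and $-y$ is the gradient of the log-density. Inequality (A.8) states that
$$\langle H,y\rangle+DV\le_{cx}\langle H,G\rangle+D|G|^2.$$

By continuity we may assume $D\ne0$. Put $d=H/(2D)$ and, for $0\le t\le1$,
$$\Xi_t=|d|^2+2t\langle d,y\rangle+t^2V=|d+ty|^2+t^2V^2/K.$$
This variable is nonnegative and bounded. Affine maps preserve the convex order, so it suffices to prove $Ef(\Xi_1)\le Ef(|d+G|^2)$. By smoothing, we may take $f$ convex with $f'$ and $f''$ bounded and continuous.

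Define $g(s,x)=Ef(|z+\sqrt s\,G|^2)$, where $|z|^2=x$. The heat equation gives $g_s=2xg_{xx}+Tg_x$. Also $g(s,x)=Ef(s\chi^2_{T+2P})$, with $P$ Poisson of mean $x/(2s)$. Differentiating this series gives
$$g_x=Ef'(s\chi^2_{T+2+2P}),\qquad g_{xx}=Ef''(s\chi^2_{T+4+2P})\ge0,$$
and both are bounded.

The function $\Psi(t)=Eg(1-t^2,\Xi_t)$ is continuous on $[0,1]$, with $\Psi(0)=Ef(|d+G|^2)$ and $\Psi(1)=Ef(\Xi_1)$. For $0<t<1$,
$$\begin{aligned}\Psi'(t)&=2E\big[g_x\{\langle d+tN,y\rangle-tT\}\big]-4tE[\Xi_tg_{xx}]\\&=2E\big[g_{xx}\{\langle d+tN,\nabla_N\Xi_t\rangle-2t\Xi_t\}\big].\end{aligned}$$
The second line is integration by parts. The boundary term on a sphere of radius $\varrho$ is $O(\varrho^{-\kappa})$, which vanishes in the limit.

Put $o=N/|N|$, $d_1=\langle d,o\rangle$, $d_\perp=d-d_1o$ and $z=t|N|$. Direct differentiation gives
$$\nabla_N\Xi_t=2t(1-b)\big[d_\perp+\{(1-2b)d_1+(1-b)z\}o\big],$$
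while $\Xi_t=|d|^2+(1-b)(2d_1z+z^2)$. Consequently
$$\langle d+tN,\nabla_N\Xi_t\rangle-2t\Xi_t=-2tb\Big\{|d_\perp|^2+(1-b)\big(z+\tfrac32d_1\big)^2+\tfrac{3+b}4d_1^2\Big\}\le0.$$
Thus $\Psi(1)\le\Psi(0)$, which completes the proof of Proposition A.2. ∎
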